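\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\hp}{\hat{\boldsymbol{p}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ \ }
\newcommand{\step}[1]{\smallskip\noindent{\it #1.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{Empirical Bayes Estimation of Negative Multinomial Parameter Vectors: Sharp Regret Rates and Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

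\begin{abstract}
Suppose that $N$ independent $m$-dimensional negative multinomial vectors are observed, with a common known shape parameter $r>0$ and unknown probability vectors.
For fixed $m$ and $r$, we determine up to constant factors the minimax total regret relative to the best separable rule, with no restriction on the parameters or on their prior.
Under squared error loss its order is $\log N$, $(\log N)^2$ and $(\log N)^4$ for $m=1,2,3$, and $N^{(m-3)/(m-1)}$ for $m\ge4$.
Under standardized squared error loss, where the oracle is required to return zero for a zero count, the orders are the same except for an extra factor $\log\log N$ when $m=2$.
For the standardized loss and every $N\ge3$, the optimal order is attained by an admissible estimator whose risk is strictly smaller than that of the UMVU estimator at every parameter value.
\end{abstract}

\section{Introduction}
Two lines of research explain why many samples of counts should be analyzed together.
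The first goes back to Clevenson and Zidek (1975) and seeks estimators that improve on the unbiased one at every parameter value; see Hwang (1982), Tsui (1986) and Chou (1991) for families other than the Poisson.
For negative multinomial probabilities, Hamura and Kubokawa (2020) obtained such estimators by empirical and hierarchical Bayes methods, and Hamura (2020) treated unbalanced designs.
The second line goes back to Robbins (1951, 1956) and compares an estimator with an oracle who knows the distribution of the parameters.
The excess risk is called the regret.
Its minimax order is known for Poisson means with bounded or subexponential priors (Brown, Greenshtein and Ritov (2013), Polyanskiy and Wu (2021)) and for bounded normal means (Chen and Wu (2026)).

A dominance theorem does not tell us how much of the possible improvement has been realized, and a regret bound does not protect us against doing worse than the unbiased estimator.
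In this paper we find how closely the oracle can be approached in the negative multinomial model, and we show that under the standardized loss this is compatible with exact dominance.

Let $D_m=\{p\in(0,1)^m:|p|<1\}$, where $|\cdot|$ applied to a nonnegative vector is the sum of its coordinates, and put $p_0=1-|p|$.
The negative multinomial distribution with parameters $r>0$ and $p\in D_m$ has mass function
\[
P_p(x)=A(x)\,p_0^{\,r}\prod_{i=1}^m p_i^{x_i},\qquad A(x)=\frac{\Gamma(r+|x|)}{\Gamma(r)\prod_i x_i!},\qquad x\in\mathbb N_0^m .
\]
For integer $r$ it describes the counts of $m$ kinds of failure before the $r$th success.
We observe independent $X_\nu\sim P_{p_\nu}$, $\nu=1,\dots,N$, with $r$ known, and estimate $\bp=(p_1,\dots,p_N)\in D_m^N$ with risk
\[
\cR_\gamma(\hp,\bp)=E\sum_{\nu=1}^N\sum_{i=1}^m\frac{(\hat p_{i,\nu}-p_{i,\nu})^2}{p_{i,\nu}^{\gamma}},\qquad\gamma\in\{0,1\}.
\]
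The case $\gamma=0$ is squared error, and $\gamma=1$ is the standardized loss of Hamura and Kubokawa (2020) with all $N$ vectors estimated.
The UMVU estimator $\hp^{\rm U}$ has entries $X_{i,\nu}/(r+|X_\nu|-1)$, read as zero when $X_{i,\nu}=0$.

In Section \ref{sec:regret}, we show that for fixed $m$ and $r$ the minimax regret has the order
\begin{equation}\label{eq:rate}
\Psi_\gamma(N)=\begin{cases}\log N,& m=1,\\ (\log N)^2(\log\log N)^\gamma,& m=2,\\ (\log N)^4,& m=3,\\ N^{(m-3)/(m-1)},& m\ge4.\end{cases}
\end{equation}
The oracle applies one common rule to every $X_\nu$, and for $\gamma=1$ that rule must return zero for a zero count.
The result holds for fixed parameters and for parameters drawn from an unknown prior.
There is no support or tail condition, so the counts may have arbitrarily heavy tails.
For normal means, by comparison, the regret over all priors is of order $N$; see the remarks after Theorem 2 of Polyanskiy and Wu (2021).

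In Section \ref{sec:eb}, we construct an estimator that attains (\ref{eq:rate}).
For $\gamma=1$ it also dominates $\hp^{\rm U}$, for all $m\ge1$, $r>0$ and $N\ge3$.
Hamura and Kubokawa (2020) proved dominance of their empirical Bayes estimator for $m\ge7$ and $r\ge5/2$, and of their hierarchical Bayes estimator under conditions that imply $r\ge m\ge3$.
In those ranges both estimators have worst-case regret of order $N$.
Our estimator is a theoretical construction, and we make no claim about its computational cost.

Among related studies, Banerjee, Liu, Mukherjee and Sun (2019) proposed a nonparametric method for discrete exponential families under both losses.
Shen and Wu (2022) treated Poisson priors with finitely many moments, and Jana, Polyanskiy, Teh and Wu (2023) gave upper bounds for Poisson vectors with light-tailed priors.
We know of no earlier matching regret bounds for the negative multinomial model over all priors.
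The closest work in method is Chen and Wu (2026).
They combined polynomial approximation with a weight reciprocal to the mixture density and used the triangular form of the differentiation matrix to bound its operator norm, which left iterated logarithms for unbounded priors.
We use a linear projection, for which only a trace is needed, and we control that trace by nilpotency and the monotonicity of posterior means.
For $m\ge4$ we interpolate between differences of several orders, in the spirit of Jiang and Zhang (2009).
Our lower bounds use the perturbation scheme of Polyanskiy and Wu (2021, Section 2.3), with perturbations adapted to the simplex.

All proofs are collected in the Appendix.
Throughout, $N\ge3$ and $L=\log N$.
The letters $c,C$ denote positive constants that depend only on $(m,r)$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.
Numbered constants stay fixed once chosen.

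\section{Minimax Regret}\label{sec:regret}
Let $\mathcal T_0$ be the set of all maps $t\colon\mathbb N_0^m\to\mathbb R^m$, and let $\mathcal T_1$ consist of those with $t_i(x)=0$ whenever $x_i=0$.
For a finite measure $G$ on $D_m$, the oracle risk is
\[
B_\gamma(G)=\inf_{t\in\mathcal T_\gamma}\int E_p\sum_{i=1}^m\frac{\{t_i(X)-p_i\}^2}{p_i^\gamma}\,G(dp).
\]
It is concave and homogeneous in $G$.
The compound and empirical Bayes minimax regrets are
\begin{align*}
{\rm Reg}^{\rm C}_\gamma(N)&=\inf_{\hp}\sup_{\bp\in D_m^N}\Big\{\cR_\gamma(\hp,\bp)-B_\gamma\Big(\sum_{\nu=1}^N\delta_{p_\nu}\Big)\Big\},\\
{\rm Reg}^{\rm EB}_\gamma(N)&=\inf_{\hp}\sup_{G}\Big\{\int\cR_\gamma(\hp,\bp)\,G^N(d\bp)-NB_\gamma(G)\Big\},
\end{align*}
where $G$ ranges over all probability measures on $D_m$ and $\hp$ over all estimators.
By convexity, randomization does not reduce either quantity.

The restriction in $\mathcal T_1$ is forced by the loss.
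If $\hat p_{i,\nu}\neq0$ at a sample point with $X_{i,\nu}=0$, then the integral of $\cR_1$ under the uniform prior is infinite, because $\int p_i^{-1}P_p(x)\,dp=\infty$ when $x_i=0$.
Every other estimator has risk at least $cN$ when all $p_\nu$ equal
\[
q^*=(1,\dots,1)/(m+1),
\]
where an unrestricted oracle has risk zero.
So no estimator has sublinear regret against the unrestricted oracle.

\begin{thm}\label{thm:rate}
Fix $m\ge1$, $r>0$ and $\gamma\in\{0,1\}$. For all sufficiently large $N$,
\[
c\,\Psi_\gamma(N)\le{\rm Reg}^{\rm EB}_\gamma(N)\le{\rm Reg}^{\rm C}_\gamma(N)\le C\,\Psi_\gamma(N).
\]
\end{thm}

The following heuristic explains why $m=3$ is critical.
An observation with total count about $R$ determines $p/|p|$ up to an error $R^{-1/2}$.
There are thus about $R^{(m-1)/2}$ distinguishable directions, and learning the prior near one of them costs about $1/R$.
Apart from logarithms, the scale $R$ contributes $R^{(m-3)/2}$, until the number of directions reaches $N$.
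Small counts determine the regret when $m\le2$, all dyadic scales contribute equally when $m=3$, and the scale $N^{2/(m-1)}$ determines it when $m\ge4$.

Familiar estimators are far from these rates.
Let $m\ge2$ and suppose that each column of $\hp$ is a data-dependent scalar multiple of $X_\nu$, as for $\hp^{\rm U}$ and the two estimators of Hamura and Kubokawa (2020) mentioned above.
If all $p_\nu=q^*$, the loss in column $\nu$ is never below that of the oracle, and it exceeds it by at least $c$ when $X_\nu=(2,1,0,\dots,0)$.
The regret is therefore at least $cN$.

\section{Empirical Bayes Estimation}\label{sec:eb}
We first express the regret as an error in estimating posterior means (Section \ref{sub:oracle}).
We then estimate these means at the optimal rate (Section \ref{sub:learn}) and obtain a dominating estimator (Section \ref{sub:dom}).

\subsection{The oracle rule}\label{sub:oracle}
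For a generic $x\in\mathbb N_0^m$ we write $n=|x|$.
Let $e_i$ be the $i$th unit vector and $\nabla_i\phi(x)=\phi(x+e_i)-\phi(x)$.
Functions on $\mathbb N_0^m$ are taken to vanish at points with a negative coordinate.
The identity behind the lemma of Hudson (1978) is
\begin{equation}\label{eq:hudson}
u_i(x)P_p(x+e_i)=p_iP_p(x),\qquad u_i(x)=\frac{x_i+1}{r+n}.
\end{equation}
Note that $u_i\le\max(1,1/r)$.
A \emph{mixture} is a function $F=\int P_p\,G(dp)$ with $G$ a finite measure on $D_m$, and its \emph{mass} is $G(D_m)=\sum_xF(x)$.
For $G\ne0$, the posterior mean under $G$ is
\[
\mu_i^F(x)=E[p_i\mid x]=u_i(x)F(x+e_i)/F(x).
\]
Every member of $\mathcal T_\gamma$ has the form $t_i(x)=h_i(x-\gamma e_i)$ for some $h\colon\mathbb N_0^m\to\mathbb R^m$, and we call it the rule $h$.
For $\gamma=1$, the rule $u$ is the UMVU estimator.
By (\ref{eq:hudson}), the risk of the rule $h$ for one vector is
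\begin{equation}\label{eq:risk}
{\rm risk}(h,p)=\sum_xP_p(x)\sum_i\frac{\{h_i(x)-p_i\}^2}{u_i(x)^\gamma}+\gamma\sum_ip_iP_p(X_i=0).
\end{equation}
Consequently
\begin{equation}\label{eq:pyth}
\int{\rm risk}(h,p)\,G(dp)-B_\gamma(G)=\|h-\mu^F\|_F^2,\qquad\|g\|_F^2=\sum_xF(x)\sum_i\frac{g_i(x)^2}{u_i(x)^\gamma}.
\end{equation}
(For $F=0$, choose $\mu^F$ arbitrarily.)
We also write $[y]_x^2=\sum_iy_i^2/u_i(x)$ for $y\in\mathbb R^m$.

\subsection{Estimation of the oracle rule}\label{sub:learn}
In order to split the sample later, we allow observations to be missing.

\begin{prp}\label{prp:learn}
There is a randomized procedure $\hat h$ with the following property.
If $Y_1,\dots,Y_N$ are independent, and $Y_\nu$ is drawn from $P_{p_\nu}$ with probability $\tau_\nu\in[0,1]$ and is missing otherwise, then $F=\sum_\nu\tau_\nu P_{p_\nu}$ satisfies
\[
E\|\hat h-\mu^F\|_F^2\le C\Psi_\gamma(N).
\]
The procedure does not use the $\tau_\nu$.
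For $\gamma=1$, it satisfies $\hat h(x)=u(x)$ for $n\ge2N$ and $[\hat h(x)-u(x)]_x^2\le b_N$ for all $x$.
Here $b_N=C_0$ if $m=1$ and $b_N=C_0L$ if $m\ge2$, with $C_0\ge1$.
\end{prp}

The proof rests on two properties of the operator
\[
T\phi(x)=\sum_{i=1}^mu_i(x)\phi(x+e_i),
\]
which satisfies $(1-T)P_p=p_0P_p$.
The first is that mixtures are close to small invariant subspaces.

\begin{lem}\label{lem:approx}
Let $R$ be an integer and $1\le\Lambda\le R$.
There is a linear space $V$ of functions of at most polynomial growth for which (i) and (ii) hold, and (iii) holds as well.
\begin{enumerate}
\item[(i)] $\dim V\le C\Lambda^m(R/\Lambda)^{(m-1)/2}$, $TV\subset V$, and $1-T$ is nilpotent on $V$.
\item[(ii)] For every mixture $F$ of mass $M$ there is $\phi\in V$ such that, for all $n\ge R$,
\[
\sum_{|x|=n}|F(x)-\phi(x)|\le CMR^{-1}\exp\{-\Lambda+C\Lambda(n-2R)_+/R\}.
\]
\item[(iii)] Let $m\ge2$ and $k\le\Lambda$. On the slice $\{x:R\le n\le2R,\ x_i=k\}$ there is a linear space of dimension at most $C\Lambda^{m-1}(R/\Lambda)^{(m-2)/2}$ that approximates every mixture of mass $M$ within $CMe^{-\Lambda}$ in $\ell^1$.
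\end{enumerate}
\end{lem}

The second is that $T$ is almost a contraction for any weight reciprocal to a mixture.

\begin{lem}\label{lem:energy}
Let $R\ge1$ be an integer and $W=F+\rho$, where $F$ is a nonzero mixture and $\rho$ is either zero or positive and nonincreasing in each coordinate.
Let $\chi(n)>0$, $n\ge R$, satisfy $\chi(n)\le(1+\varepsilon)\chi(n+1)$, where $\varepsilon\ge1/R$.
Put $w(x)=\chi(n)/W(x)$ and
\[
\langle\phi,\psi\rangle=\sum_{|x|\ge R}w\phi\psi,\qquad\|\phi\|^2=\langle\phi,\phi\rangle,\qquad\cE(\phi)=\sum_{|x|\ge R}w\sum_iu_i(\nabla_i\phi)^2.
\]
Then, on this Hilbert space, $\|T\|\le1+C\varepsilon$ and
\begin{equation}\label{eq:energy}
\cE(\phi)\le C\varepsilon\|\phi\|^2+2\langle\phi,(1-T)\phi\rangle.
\end{equation}
If $\phi_1,\dots,\phi_d$ is an orthonormal basis of an invariant subspace on which $1-T$ is nilpotent, then
\begin{equation}\label{eq:trace}
\sum_{k=1}^d\cE(\phi_k)\le C\varepsilon d.
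\end{equation}
\end{lem}

\noindent
The constant in (\ref{eq:trace}) does not depend on the mixing measure. This is what allows sharp logarithmic factors for arbitrary priors.

\subsection{Dominance results}\label{sub:dom}
Assign each index independently and uniformly to one of three folds $\cI_1,\cI_2,\cI_3$.
Let $\hat h$ be the output of Proposition \ref{prp:learn} for the observations in $\cI_1$, the others being treated as missing.
The cross-fitted estimator $\hp^{\rm CF}$ applies the rule $\hat h$ in $\cI_3$.
In the other two folds it is defined by permuting the roles cyclically.

Now let $\gamma=1$. For a rule $h=u+g$, put
\begin{equation}\label{eq:D}
k(x)=[g(x)]_x^2,\qquad D(x)=-k(x)-2\sum_i\{g_i(x)-g_i(x-e_i)\}.
\end{equation}
If $k$ is bounded, (\ref{eq:hudson}) and (\ref{eq:risk}) give $E_pD(X)={\rm risk}(u,p)-{\rm risk}(h,p)$.
With $g=\hat h-u$, compute
\[
\hat\sG=\sum_{\nu\in\cI_2}\{D(X_\nu)-k(X_\nu)/4\}.
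\]
The validated estimator $\hp^{\rm V}$ applies $\hat h$ in $\cI_3$ if $\hat\sG\ge C_*b_NL$, and the UMVU rule otherwise.
Again the other folds are treated cyclically.

Validation fails with small probability, and we compensate for this by a small amount of Clevenson--Zidek type shrinkage.
For a set $\mathcal J$ of three indices, subtract
\begin{equation}\label{eq:CZ}
X_\nu/H_{\mathcal J},\qquad H_{\mathcal J}=b_*+\sum_{\nu'\in\mathcal J}|X_{\nu'}|(|X_{\nu'}|+2r-1),
\end{equation}
from the columns $\nu\in\mathcal J$ of $\hp^{\rm U}$.
Let $\hp^{\rm S}$ be the average of the resulting estimators over all such $\mathcal J$.
Our estimator is
\[
\hp^{*}=(1-1/N)\,E[\hp^{\rm V}\mid X_1,\dots,X_N]+\hp^{\rm S}/N.
\]

\begin{thm}\label{thm:dom}
Fix $m\ge1$ and $r>0$, and let $C_*$ and $b_*$ be sufficiently large constants depending only on $(m,r)$.
For every $N\ge3$ and every $\bp\in D_m^N$,
\[
\cR_1(\hp^*,\bp)<\cR_1(\hp^{\rm U},\bp)\qquad\text{and}\qquad\cR_1(\hp^*,\bp)\le B_1\Big(\sum_\nu\delta_{p_\nu}\Big)+C\Psi_1(N).
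\]
There is also an admissible estimator with both properties.
\end{thm}

\noindent
By Theorem \ref{thm:rate}, the order of the remainder cannot be reduced, even if dominance is given up.

\section{Appendix}
We write $S_R=\{x:R\le n<2R\}$ and $A_n=\Gamma(r+n)/\{\Gamma(r)n!\}\asymp(1+n)^{r-1}$.
Under $P_p$, the total $|X|$ has mass function $A_np_0^r|p|^n$, and given $|X|=n$ the vector $X$ is multinomial with probabilities $\theta=p/|p|$.
The $k$th factorial moment of $|X|$ is $r(r+1)\cdots(r+k-1)(|p|/p_0)^k$, so every moment of $p_0|X|$ is bounded uniformly in $p$.

The mixture for the uniform probability measure on $D_m$ is
\[
F_0(x)=m!\,r\,\Gamma(r+n)/\Gamma(r+n+m+1)\asymp(1+n)^{-m-1}.
\]
Let $\cF$ be the class of sums of $F_0$ and a mixture of mass at most $N$.
For $n\ge1$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
P_p(x)\asymp p_0^r\,\omega(x)e^{-I_p(x)},\qquad I_p(x)=\sum_{i:x_i>0}x_i\log\frac{x_i}{np_i},\qquad\omega(x)=\frac{n^{r-1/2}}{\prod_i(x_i+1)^{1/2}}.
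\end{equation}
We begin with two auxiliary lemmas.

\begin{lem}\label{lem:post}
Let $F$ be a nonzero mixture of mass $M$ and let $\mu=\mu^F$.
\begin{enumerate}
\item[(i)] $\mu_i(x-e_i)\le\mu_i(x)$ and $\sum_i\mu_i(x)\le1$.
\item[(ii)] For $R\ge1$ and $k\in\{1,5\}$, $\sum_{x\in S_R}F(x)[\mu-u]_x^{2k}\le CMR^{-k}$.
\item[(iii)] If $F\in\cF$ and $1\le n\le3N$, then $E[e^{I_p(x)}\mid x]\le N^C$ and $|\mu_i-u_i|\le C\sqrt{L(x_i+L)}/n$.
\end{enumerate}
\end{lem}

\pf{Proof}
Part (i) follows from $\mu_i(x+e_i)=E[p_i^2\mid x]/E[p_i\mid x]$ and $|p|<1$.
Let $J_p=\sum_i(\sqrt{np_i}-\sqrt{x_i})^2$. Since $|nu_i-x_i|\le C$,
\begin{equation}\label{eq:J}
n|p_i-u_i|\le C+2\sqrt{x_iJ_p}+J_p,
\end{equation}
and hence $n[p-u]_x^2\le C(1+J_p)^2$.
Also $J_p\le2np_0+2\sum_i(\sqrt{n\theta_i}-\sqrt{x_i})^2$.
Chernoff's bound and the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ show that, given $n$, each square in the last sum exceeds $t$ with probability at most $2e^{-t}$.
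So each moment of $J_p$ under $P_p$ is bounded uniformly in $p$, and (ii) follows from Jensen's inequality for the posterior.

For (iii), (\ref{eq:stirling}) gives $F(x)E[e^{I_p(x)}\mid x]\le CN\omega(x)$, while $F\ge F_0$.
This proves the first bound, and therefore $E[I_p(x)\mid x]\le CL$.
We have $J_p\le I_p(x)$, and $I_p(x)$ is convex in $p$, so $J_{\mu(x)}\le CL$.
Now apply (\ref{eq:J}) with $p=\mu(x)$.
\qed

For positive functions on a set $S$, let $\Delta(f,g)=\sum_S(f-g)^2/(f+g)$.
It lies between $\sum_S(\sqrt f-\sqrt g)^2$ and twice this sum, so $\Delta(f,g)\le4\{\Delta(f,f')+\Delta(f',g)\}$.
The next lemma is a version of the construction of Le Cam (1973) and Birg\'e (1983).

\begin{lem}\label{lem:lecam}
Let $Z(x)$ be the number of occurrences of $x$ among finitely many independent, possibly missing, observations, with $F=EZ\in\cF$.
Let $S$ be finite and $d\ge1$.
Suppose that every member of $\cF$ is within $\ell^1(S)$ distance $d$ of a linear space of dimension at most $d$.
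Then there is an estimator $\hat F\in\cF$ with $E\Delta(\hat F,F)\le Cd$.
\end{lem}

\pf{Proof}
Sums are over $S$. Since $g\le3f+3(f-g)^2/(f+g)$,
\begin{equation}\label{eq:change}
\sum\psi^2g\le3\sum\psi^2f+3\Delta(f,g)\qquad\text{if }|\psi|\le1.
\end{equation}
Let $\mathcal N\subset\cF$ be a maximal set with pairwise $\Delta\ge18d$. It is finite.
For $t\ge1$ we bound the size of $\mathcal N_t=\{f\in\mathcal N:\Delta(f,F)\le td\}$ by means of the norm
\[
\|\phi\|_*=\sup\Big\{\sum\psi\phi:|\psi|\le1,\ \sum\psi^2F\le td\Big\}\le\sum|\phi|.
\]
The Cauchy--Schwarz inequality and (\ref{eq:change}) give $\|f-F\|_*\le3td$ for $f\in\mathcal N_t$.
For distinct $f,g\in\mathcal N_t$, the function $\psi=(g-f)/(g+f)$ satisfies $\sum\psi^2F\le3\Delta(f,g)+3td\le27td$, so $\|g-f\|_*\ge\Delta(f,g)/6\ge3d$.
The approximants of the members of $\mathcal N_t$ in the linear space are thus $d$-separated and form a set of diameter at most $8td$.
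A comparison of volumes gives $\#\mathcal N_t\le(17t)^d$.

Say that $g$ beats $f$ if $\sum\psi\{Z-(f+g)/2\}\ge0$, with $\psi$ as above.
Of any two members of $\mathcal N$, at least one beats the other.
Choose $\hat F\in\mathcal N$ to minimize $\bar\Delta(f)=\max\{\Delta(f,g):g\in\mathcal N\text{ beats }f\}$.
Fix $f\in\mathcal N$ with $\Delta(f,F)<18d$. Then $\Delta(\hat F,f)\le\bar\Delta(f)$.
If $\delta=\Delta(f,g)\ge Cd$, then by (\ref{eq:change}) the test statistic has mean at most $-\delta/2+\{18d(4\delta+54d)\}^{1/2}\le-\delta/4$ and variance at most $4\delta$.
By Bernstein's inequality, $g$ beats $f$ with probability at most $e^{-c\delta}$.
Hence $P(\bar\Delta(f)\ge td)\le\sum_{j\ge0}(C2^jt)^de^{-c2^jtd}\le e^{-ct}$ for $t\ge C$, and the lemma follows.
\qed

\pf{Proof of Lemma \ref{lem:approx}}
Put $\eta=\Lambda/R\le1$.
Take a maximal $\sqrt\eta$-separated set of points $z$ in the nonnegative part of the Euclidean unit sphere. It has at most $C\eta^{-(m-1)/2}$ elements.
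With each $z$ associate $q_i=(z_i^2+\eta)/(1+m\eta)$, so that $|q|=1$.
Let $V$ be the sum of the spaces
\[
V_q=\Big\{A(x)\pi(x)\prod_iq_i^{x_i}:\pi\text{ is a polynomial of total degree at most }K\Big\},
\]
where $K\le C\Lambda$ is chosen below.
On $V_q$, the operator $T$ sends $\pi$ to $\sum_iq_i\pi(\cdot+e_i)$.
So $1-T$ lowers the degree, which proves (i).

It suffices to prove (ii) and (iii) for $F=P_p$ and then integrate.
If $p_0\ge2\eta$, we have $A_np_0^r|p|^n\le Cn^{-1}(np_0)^re^{-np_0}\le CR^{-1}e^{-\Lambda}$, and we take $\phi=0$.
Otherwise take the $z$ nearest to $(\sqrt{\theta_i})_i$.
Then $|\sqrt{p_i}-\sqrt{q_i}|\le C\sqrt\eta\le C\sqrt{q_i}$, so $\sum_i(p_i-q_i)^2/q_i\le C\eta$.
For complex $\zeta$, put
\[
\Phi_\zeta(x)=A(x)p_0^r\prod_i\{q_i+\zeta(p_i-q_i)\}^{x_i}.
\]
Then $\Phi_1=P_p$.
Let $\phi\in V_q$ be the Taylor polynomial of $\Phi_\zeta$ of degree $K$ about $\zeta=0$, evaluated at $\zeta=1$.
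We have $|a+y|\le a+\operatorname{Re}y+|y|^2/(2a)$ for $a>0$ and complex $y$. So for $|\zeta|=2$ and $n\ge R$,
\[
\sum_{|x|=n}|\Phi_\zeta(x)|\le A_np_0^r\Big\{1+2p_0+2\sum_i\frac{(p_i-q_i)^2}{q_i}\Big\}^n\le CR^{-1}e^{C\eta n}.
\]
By Cauchy's estimate, $\sum_{|x|=n}|P_p-\phi|\le CR^{-1}2^{-K}e^{C\eta n}$.
This gives (ii) when $K$ is a sufficiently large multiple of $\Lambda$.

If $p_i\ge4\eta$, the slice in (iii) has probability at most $e^{-\Lambda}$ by Chernoff's bound, and we approximate by zero.
For the remaining $p$, the construction above uses only points with $z_i\le C\sqrt\eta$.
There are at most $C\eta^{-(m-2)/2}$ of these, and the restriction of each $V_q$ to the slice has dimension at most $CK^{m-1}$.
\qed

\pf{Proof of Lemma \ref{lem:energy}}
Fix $y$ with $|y|>R$, and for a positive function $f$ let
\[
\mathcal H(f)=\Big\{\sum_{i:y_i\ge1}u_i(y-e_i)/f(y-e_i)\Big\}^{-1}.
\]
By Lemma \ref{lem:post}(i), $\mathcal H(F)=F(y)/\sum_i\mu_i^F(y-e_i)\ge F(y)$.
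Since $\sum_iu_i(y-e_i)=|y|/(r+|y|-1)\le1+1/R$, we have $\mathcal H(\rho)\ge\rho(y)/(1+1/R)$ when $\rho\neq0$.
Harmonic means are superadditive, so $\mathcal H(W)\ge W(y)/(1+1/R)$.
The substitution $y=x+e_i$ now yields
\[
\sum_{|x|\ge R}w(x)\sum_iu_i(x)\phi(x+e_i)^2\le(1+\varepsilon)(1+1/R)\|\phi\|^2.
\]
Also $\sum_iu_i(x)\le1+m/R$.
These two bounds give the bound on $\|T\|$ by the Cauchy--Schwarz inequality, and they give (\ref{eq:energy}) on expanding the square.
Summing (\ref{eq:energy}) over the basis proves (\ref{eq:trace}), because a nilpotent operator has trace zero.
\qed

\pf{Proof of Proposition \ref{prp:learn}}
For bounded $N$ we may take $\hat h=u$, by Lemma \ref{lem:post}(ii). So let $N$ be large.

\step{Step 1: Reduction, and small and large counts}
Add an artificial observation $Y_0\sim F_0$.
We have $|\mu_i^{F+F_0}-\mu_i^F|\le F_0/(F+F_0)$ if $F\ne0$, so
\[
\|\mu^{F+F_0}-\mu^F\|_F^2\le\sum_xF_0(x)\sum_iu_i(x)^{-\gamma}\le C.
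\]
We may therefore replace $F$ by $F+F_0$.
From now on $F=\sum_{\nu=0}^NF_\nu\in\cF$, where $F_\nu(x)=P(Y_\nu=x)$, and $\mu=\mu^F$.
Let $Z$ be the counts of $Y_0,\dots,Y_N$.
The \emph{error} on a set means its expected contribution to $\|\hat h-\mu\|_F^2$.

Suppose that $v\ge\max\{\mu_i(x),u_i(x)\}$ and $\hat F\ge0$, and put $\hat h_i(x)=\min\{u_i(x)\hat F(x+e_i)/\hat F(x),v\}$, with the value $v$ if $\hat F(x)=0$. Then
\begin{equation}\label{eq:ratio}
F(x)\{\hat h_i(x)-\mu_i(x)\}^2\le8v^2\{\delta(x)^2+\delta(x+e_i)^2\},\qquad\delta=\sqrt{\hat F}-\sqrt F.
\end{equation}
Indeed, with or without truncation we have $F^{1/2}|\hat h_i^{1/2}-\mu_i^{1/2}|\le\hat h_i^{1/2}|\delta(x)|+u_i^{1/2}|\delta(x+e_i)|$.

Let $R_0=\lceil(m+5)L\rceil$.
For $n<R_0$ use (\ref{eq:ratio}) with $\hat F=Z$ and $v=\max(1,1/r)$, which is a truncated Robbins estimator.
Since $E\delta(x)^2\le\Var Z(x)/F(x)\le1$, the error is at most $C\sum_{|x|<R_0}\sum_iu_i^{-\gamma}$.
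This is at most $CL$ for $m=1$ and $CL^m(\log L)^\gamma$ for $m\ge2$.

Partition the remaining points into shells $S_R$, $R=2^jR_0$, $j\ge0$.
Put $R_*=N$ for $m\le3$ and $R_*=N^{2/(m-1)}$ for $m\ge4$.
On shells with $R>R_*$ take $\hat h=u$. By Lemma \ref{lem:post}(ii), their total error is at most $CN/R_*\le C\Psi_\gamma(N)$.
It remains to treat $R_0\le R\le R_*$.
In Steps 2--5 we assume $m\le3$ and set
\[
\rho(x)=L\sqrt{L/R}\,\prod_{i=1}^m\sqrt{L/(x_i+L)},\qquad\kappa_R=L^m(R/L)^{(m-3)/2}.
\]
Since some coordinate of $x$ is at least $n/m$,
\begin{equation}\label{eq:layer}
\sum_{|x|=n}\rho(x)\le C(L^2/R)(RL)^{(m-1)/2}=C\kappa_R,\qquad R\le n\le2R.
\end{equation}

\step{Step 2: A pilot estimate}
Let $R\le n\le3R$ and let $x_j$ be a largest coordinate of $x$, so that $x_j>L$.
Let $\cB(x)$ be the set of lattice points $y$ such that $\tau=y_j/x_j-1\in[0,1/L]$ and
\[
y_i=x_i\ \text{ if }x_i\le L,\qquad0\le y_i-(1+\tau)x_i\le\sqrt{x_i/L}\ \text{ if }x_i>L.
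\]
It has at least $c(R/L)\prod_{i\ne j}\sqrt{(x_i+L)/L}$ elements, so $\rho(x)\,\#\cB(x)\ge cL$.
We claim that
\begin{equation}\label{eq:harnack}
f(y)\asymp f(x)\qquad\text{for all }f\in\cF\text{ and }y\in\cB(x).
\end{equation}
Put $\delta_i=y_i-(1+\tau)x_i$, so that $|\delta_i|\le\min(x_i/L,\sqrt{x_i/L})$, and put $\ell_i=\log\{x_i/(np_i)\}$.
With sums over the $i$ for which $x_i>0$,
\[
I_p(y)=(1+\tau)I_p(x)+\sum_i\delta_i\ell_i+\sum_iy_i\log\frac{y_i/|y|}{x_i/n}.
\]
The last sum lies between $0$ and $\sum_i\delta_i^2/x_i\le m/L$, by the chi-square bound for the Kullback--Leibler divergence.
Moreover $I_p(x)\ge\sum_ix_i(\ell_i-1+e^{-\ell_i})\ge c\sum_ix_i\min(\ell_i^2,|\ell_i|)$.
It follows that $|I_p(y)-I_p(x)|\le C+CI_p(x)/L$.
Since $\omega(y)\asymp\omega(x)$, (\ref{eq:stirling}) gives $f(y)/f(x)\asymp E[e^{I_p(x)-I_p(y)}\mid x]$, where the posterior is that of $f$.
Lemma \ref{lem:post}(iii) and Jensen's inequality bound this above and below by constants, which proves (\ref{eq:harnack}).

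Let $\xi_0,\dots,\xi_N$ be independent fair $\{0,1\}$ variables.
Put $Z_1(x)=2\sum_\nu\xi_\nu1\{Y_\nu=x\}$ and $Z_2=2Z-Z_1$.
Call $f\in\cF$ compatible if
\[
\frac12\le\frac{C_1L+\sum_{y\in\cB(x)}Z_1(y)}{C_1L+\sum_{y\in\cB(x)}f(y)}\le2\qquad\text{whenever }R\le|x|\le3R.
\]
By Bernstein's inequality and a union bound over at most $CN^m$ points, the event $\Omega$ that $F$ is compatible has probability at least $1-N^{-3}$ when $C_1$ is large.
Let $F'$ be a compatible member of $\cF$, or $F_0$ if there is none.
By (\ref{eq:harnack}) and $\rho(x)\#\cB(x)\ge cL$,
\begin{equation}\label{eq:pilot}
F'+\rho\asymp F+\rho\quad\text{for }R\le n\le3R,\quad\text{on }\Omega.
\end{equation}

\step{Step 3: Projection}
Take $V$ from Lemma \ref{lem:approx} with $\Lambda=(m+5)L$ and restrict it to $\{n\ge R\}$.
This preserves invariance and nilpotency.
In Lemma \ref{lem:energy} take $W=F'+\rho$ and
\[
\chi(n)=\exp\{-C_2L(n-2R)_+/R\},
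\]
so that $\varepsilon\le CL/R$.
Let $\Pi$ be the orthogonal projection onto $V$, and put $\hat F=\Pi Z_2$.
We measure its accuracy by
\[
Q(\phi)=\sum_{x\in S_R}\frac{1}{F+\rho}\Big\{\sum_iu_i(\nabla_i\phi)^2+\frac LR\phi^2\Big\}.
\]
Under (\ref{eq:pilot}), $Q(\phi)\le C\{\cE(\phi)+(L/R)\|\phi\|^2\}\le C\|\phi\|^2$.

Recall that $W\ge cn^{-m-1}$ and $R\le N$. For large $C_2$ this has two consequences.
First, Lemma \ref{lem:approx}(ii) gives
\begin{equation}\label{eq:bias}
\|f-\Pi f\|^2\le CN^2e^{-2\Lambda}\sum_{n\ge R}n^{m+1}e^{-(n-2R)_+/R}\le C/N
\end{equation}
for every mixture $f$ of mass at most $2N+2$.
Second, $Fw\le C$ for $n>3R$, and hence for all $n\ge R$ under (\ref{eq:pilot}).
Fix a pilot satisfying (\ref{eq:pilot}), and let $\zeta$ be a centered random function with $\Var(\sum\zeta\psi)\le4\sum F\psi^2$ for all $\psi$.
Then $\Var\langle\zeta,\phi\rangle\le C\|\phi\|^2$.
So the coefficients of $\Pi\zeta$ in an orthonormal basis $(\phi_k)$ of $V$ have covariance matrix at most $C$ times the identity.
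By (\ref{eq:trace}),
\begin{equation}\label{eq:var}
EQ(\Pi\zeta)\le C\sum_k\{\cE(\phi_k)+L/R\}\le C(L/R)\dim V\le C\kappa_R.
\end{equation}

Let $\bar F=2\sum_\nu(1-\xi_\nu)F_\nu$, and let $\Pi_0$ be the nonrandom projection obtained with $F$ in place of $F'$. Then
\[
\hat F-F=\Pi(Z_2-\bar F)+(\Pi\bar F-\bar F)+\Pi_0(\bar F-F)+(1-\Pi_0)(\bar F-F).
\]
Apply (\ref{eq:var}) to the first term conditionally on $(\xi,Z_1)$.
Apply it unconditionally to the third, using $\Var\{\sum(\bar F-F)\psi\}=\sum_\nu(\sum F_\nu\psi)^2\le\sum F\psi^2$.
The other two terms are covered by (\ref{eq:bias}). Since $\kappa_R\ge1/N$,
\begin{equation}\label{eq:Q}
E[Q(\hat F-F)1_\Omega]\le C\kappa_R.
\end{equation}

\step{Step 4: Passing to posterior means}
On $S_R$ put $v_i=(x_i+L)/R$ and $a_i=\mu_i-u_i$. By Lemma \ref{lem:post}(iii),
\[
|a_i|\le C_3\sqrt{v_iL/R},\qquad\max(\mu_i,u_i)\le C_3v_i.
\]
Let $s_i=u_i\nabla_iF/(F+\rho)=a_iF/(F+\rho)$.
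Let $\hat s_i$ be $u_i\nabla_i\hat F/(\hat F+\rho)$ truncated at $\pm C_3\sqrt{v_iL/R}$, or zero if the denominator is not positive. Set $\hat h=u+\hat s$.

Write $\phi=\hat F-F$.
Where $|\phi|\le(F+\rho)/2$, we have $|\hat s_i-s_i|\le2|u_i\nabla_i\phi-s_i\phi|/(F+\rho)$.
Elsewhere $F\le4\phi^2/(F+\rho)$, and $(\hat s_i-s_i)^2/v_i\le CL/R$ holds everywhere. Hence
\begin{equation}\label{eq:score}
\sum_{S_R}F\sum_i(\hat s_i-s_i)^2/v_i\le C\min\{Q(\phi),N\}.
\end{equation}

To bound the bias $a_i-s_i=a_i\rho/(F+\rho)$, put $\psi=F\rho/(F+\rho)\le\rho$ and $\Sigma=\sum_{S_R}\sum_ia_i\nabla_i\psi$.
For $R<|y|<2R$, Lemma \ref{lem:post}(i) shows that the coefficient of $\psi(y)$ in $\Sigma$ is
\[
\sum_i\{a_i(y-e_i)-a_i(y)\}\le\frac{|y|+m}{|y|+r}-\frac{|y|}{|y|+r-1}\le\frac CR.
\]
For $|y|\in\{R,2R\}$ the coefficient is at most $C$. So $\Sigma\le C\kappa_R$ by (\ref{eq:layer}).
On the other hand,
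\[
\nabla_i\psi=\frac{\rho^2\,\nabla_iF}{(F+\rho)\{F(x+e_i)+\rho\}}-\eta_i,\qquad0\le\eta_i\le-\nabla_i\rho\le\frac{\rho}{x_i+L}.
\]
Here $\nabla_iF=a_iF/u_i$, $\ u_i\{F(x+e_i)+\rho\}=\mu_iF+u_i\rho\le C_3v_i(F+\rho)$, and $|a_i|\eta_i\le C\rho/R$.
Therefore
\[
\sum_{S_R}F\sum_i(a_i-s_i)^2/v_i\le C_3\Sigma+\frac CR\sum_{S_R}\rho\le C\kappa_R.
\]
Together with (\ref{eq:Q}), (\ref{eq:score}) and $P(\Omega^c)\le N^{-3}$, this gives
\begin{equation}\label{eq:shell}
E\sum_{S_R}F\sum_i(\hat h_i-\mu_i)^2/v_i\le C\kappa_R.
\end{equation}

\step{Step 5: Completion for $m\le3$}
We have $u_i^{-\gamma}\le C/v_i$ if $\gamma=0$ or $x_i\ge L$.
For these pairs $(x,i)$, (\ref{eq:shell}) bounds the total error by $C\sum_R\kappa_R$.
This is at most $CL^m$ for $m\le2$ and $CL^4$ for $m=3$.

Pairs with $\gamma=1$ and $x_i<L$ occur only for $m\ge2$, and for them we redefine $\hat h_i(x)$.
Estimate $F$ separately on each slice $\{R\le n\le2R,\ x_i=k\}$, $k<L+1$, by Lemmas \ref{lem:approx}(iii) and \ref{lem:lecam}.
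Then use (\ref{eq:ratio}) with $v=2C_3L/R$.
The error in the shell is at most
\[
C\sum_{0\le k<L}\frac{L^2}{R(k+1)}\,L^{m-1}(R/L)^{(m-2)/2}\le CL^m(\log L)(R/L)^{(m-4)/2}.
\]
The sum over $R$ is at most $CL^m\log L\le C\Psi_1(N)$.

\step{Step 6: The case $m\ge4$}
Put $\lambda_R=R^{(m-1)/2}/N$.
On every shell $S_R$ there is a positive estimator $\tilde F$ with
\[
E\Delta(\tilde F,F)\le CN\lambda_R^{14/15}.
\]
For $\lambda_R\ge1$ take $\tilde F=F_0$.
Otherwise put $\Lambda=1+\log(1/\lambda_R)$ and apply Lemma \ref{lem:lecam} with $d=C\Lambda^{(m+1)/2}N\lambda_R$.
The approximating space is that of Lemma \ref{lem:approx} if $\Lambda\le R$, and the space of all functions on $S_R$ if $\Lambda>R$.
Join these estimators into one function $\tilde F$.

Fix $R\le R_*$ and write $\lambda=\lambda_R\le1$ and $\chi(n)=e^{-n/R}$.
Choose $F'\in\cF$ that minimizes $\sum_{|x|\ge R}\chi\,(F'-\tilde F)^2/(F'+\tilde F)$ to within $1$.
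Use Lemma \ref{lem:energy} with $W=F+F'$ and $\varepsilon=2/R$, and put $\phi=F'-F$.
Then $\|\phi\|^2\le2N+2$, and the approximate triangle inequality for $\Delta$, which holds term by term, gives
\begin{equation}\label{eq:hell}
E\|\phi\|^2\le C+C\sum_{j\ge0}e^{-2^j}N\lambda_{2^jR}^{14/15}\le CN\lambda^{14/15}.
\end{equation}
If $G,G'$ are the mixing measures of $F,F'$, then $(1-T)^2\phi=\int p_0^2P_p\,d(G'-G)$. So
\[
\|(1-T)^2\phi\|^2\le\int p_0^4\,P_p(|X|\ge R)\,d(G+G')\le CN/R^4.
\]
We now argue as in Kallman and Rota (1970).
For $0<t\le R$ we have $\|e^{-t(1-T)}\|\le e^{t(\|T\|-1)}\le C$, so Taylor's formula for this semigroup gives
\[
\|(1-T)\phi\|\le Ct^{-1}\|\phi\|+Ct\|(1-T)^2\phi\|.
\]
For $\|\phi\|\ne0$ take $t=R\{\|\phi\|^2/(2N+2)\}^{1/4}$.
Then (\ref{eq:energy}) yields $\cE(\phi)\le CN^{1/4}\|\phi\|^{3/2}/R$. By (\ref{eq:hell}),
\begin{equation}\label{eq:En}
E\cE(\phi)\le C(N/R)\lambda^{7/10}.
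\end{equation}

Put $\beta=\lambda^{-1/5}/R$.
For $x\in S_R$, let $\hat h(x)$ be the projection, in the norm $[\cdot]_x$, of $\mu^{F'}(x)$ onto the ball $\{y:[y-u]_x^2\le\beta\}$.
We bound $F[\hat h-\mu]_x^2$ in three cases.
\begin{itemize}
\item If $\mu(x)$ is outside the ball, it is at most $4F[\mu-u]_x^{10}/\beta^4$.
\item If $\mu(x)$ is in the ball and $F'<F/2$, it is at most $4\beta F\le24\beta\phi^2/W$.
\item If $\mu(x)$ is in the ball and $F'\ge F/2$, it is at most $12\{\sum_iu_i(\nabla_i\phi)^2+\beta\phi^2\}/W$, because $F'(\mu_i^{F'}-\mu_i)=u_i\nabla_i\phi-(\mu_i-u_i)\phi$ and $F/F'^2\le6/W$.
\end{itemize}
By Lemma \ref{lem:post}(ii), (\ref{eq:hell}) and (\ref{eq:En}), the error on $S_R$ is, for either loss, at most
\[
C\frac NR\big(\lambda^{4/5}+\lambda^{11/15}+\lambda^{7/10}\big)\le C\frac N{R_*}\Big(\frac R{R_*}\Big)^{7(m-1)/20-1}.
\]
The exponent is positive for $m\ge4$, so the sum over $R\le R_*$ is at most $CN/R_*=C\Psi_\gamma(N)$.

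\step{Step 7: Boundedness}
By construction, $\hat h=u$ for $n\ge2N$.
For $n<2N$ we have $[\mu-u]_x^2\le C\sum_i1/u_i$, which is at most $C$ if $m=1$ and at most $C(n+1)$ in general.
Lemma \ref{lem:post}(iii) also gives $[\mu-u]_x^2\le CL^2/n$ for $1\le n<2N$.
So $[\mu-u]_x^2\le b_N$ for a suitable $C_0$.
For $\gamma=1$ we project $\hat h(x)$ onto the ball $\{y:[y-u]_x^2\le b_N\}$, which does not increase the error.
\qed

\pf{Proof of the upper bounds in Theorem \ref{thm:rate}}
If the $p_\nu$ are drawn from $G$, concavity gives $EB_\gamma(\sum_\nu\delta_{p_\nu})\le NB_\gamma(G)$.
Hence ${\rm Reg}^{\rm EB}_\gamma\le{\rm Reg}^{\rm C}_\gamma$.

Fix $\bp$ and put $\cI=\cI_2\cup\cI_3$, $F=\sum_\nu P_{p_\nu}$ and $F_\cI=\sum_{\nu\in\cI}P_{p_\nu}\le F$.
Let $\hat h$ and $\hat h'$ be the outputs of Proposition \ref{prp:learn} for $\cI_1$ and for $\cI$.
The quantity $\mathsf e=\|\hat h-\mu^{F_\cI}\|_{F_\cI}^2$ satisfies
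\[
\sqrt{\mathsf e}\le\|\hat h-\mu^F\|_F+\|\hat h'-\mu^F\|_F+\|\hat h'-\mu^{F_\cI}\|_{F_\cI}.
\]
Apply the proposition to the three terms with $\tau_\nu=1/3$, with $\tau_\nu=2/3$, and, conditionally on the folds, with $\tau_\nu=1\{\nu\in\cI\}$. This gives
\begin{equation}\label{eq:e}
E\,\mathsf e\le C\Psi_\gamma(N).
\end{equation}
Given $\cI_1$ and $\hat h$, each index of $\cI$ belongs to $\cI_3$ with probability $1/2$.
By (\ref{eq:pyth}), the conditional expected loss in $\cI_3$ is $\{B_\gamma(\sum_{\nu\in\cI}\delta_{p_\nu})+\mathsf e\}/2$.
By concavity, $EB_\gamma(\sum_{\nu\in\cI}\delta_{p_\nu})\le\frac23B_\gamma(\sum_\nu\delta_{p_\nu})$.
Adding the three folds, we obtain
\begin{equation}\label{eq:CF}
\cR_\gamma(\hp^{\rm CF},\bp)\le B_\gamma\Big(\sum_\nu\delta_{p_\nu}\Big)+C\Psi_\gamma(N),
\end{equation}
as required.
\qed

\pf{Proof of Theorem \ref{thm:dom}}
Write $b=b_N$ and $\vartheta=C_*bL$, and condition on $\cI_1$ and $\hat h$.
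For $g=\hat h-u$ we have $k\le b$ and $g_i^2\le Ck$, so $|D|\le Cb$.
By (\ref{eq:hudson}), $E_pg_i(X-e_i)^2=E_p[p_ig_i^2/u_i]\le E_pk$. Hence $E_pD^2\le CbE_pk$. Put
\[
\sG=\sum_{\nu\in\cI_3}E_{p_\nu}D,\qquad\sigma=\sum_{\nu\in\cI}E_{p_\nu}k=\|g\|_{F_\cI}^2.
\]
Given in addition the folds and the data in $\cI_2$, the expected gain of $\hp^{\rm V}$ over $\hp^{\rm U}$ in $\cI_3$ is $\sG1\{\hat\sG\ge\vartheta\}$.

Given only $\cI_1$ and $\hat h$, both $\hat\sG$ and $\hat\sG-\sG$ are sums over $\nu\in\cI$ of independent terms bounded by $Cb$, with total variance at most $Cb\sigma$.
The mean of $\hat\sG-\sG$ is $-\sigma/8$. By (\ref{eq:pyth}),
\[
E\hat\sG=\tfrac12\big(\|u-\mu^{F_\cI}\|_{F_\cI}^2-\mathsf e\big)-\sigma/8\ge\sigma/8-\mathsf e.
\]

\step{The cost of validation}
Let $\pi=P(\hat\sG<\vartheta)$.
If $\sigma>16(\mathsf e+\vartheta)$, Chebyshev's inequality gives $\pi\le Cb/\sigma$. So in all cases $\sigma\pi\le C(\mathsf e+\vartheta)$.
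By the Cauchy--Schwarz inequality,
\[
E[\sG1\{\hat\sG<\vartheta\}]\le\vartheta+E[(\sG-\hat\sG)1\{\hat\sG<\vartheta\}]\le\vartheta+\sigma\pi/8+\sqrt{Cb\sigma\pi}\le C(\mathsf e+\vartheta).
\]
The left side is the expected excess loss of $\hp^{\rm V}$ over $\hp^{\rm CF}$ in $\cI_3$.
Since $bL\le C\Psi_1(N)$, (\ref{eq:e}) shows that (\ref{eq:CF}) also holds for $\hp^{\rm V}$.

\step{The failure of validation}
In this paragraph and the next, $c$ and $C$ do not depend on $C_*$.
Bernstein's inequality gives
\[
P(\hat\sG\ge\vartheta,\ \sG<0)\le P(\hat\sG-\sG\ge\vartheta)\le e^{-c\vartheta/b}=N^{-cC_*},
\]
and the same bound holds unconditionally.
Let $M$ be the number of indices with $|X_\nu|\le2N$.
Only these indices contribute to $\hat\sG$, so $\hat\sG\ge\vartheta$ implies $M\ge6$ when $C_*$ is large.
Now $M$ is a sum of independent indicators, and stopping at the third success shows that $P(M\ge6)\le P(M\ge3)^2$.
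The geometric mean of the two bounds on the failure probability is at most $N^{-cC_*/2}P(M\ge3)$.
Since $|\sG|\le CbN\le CN^2$,
\begin{equation}\label{eq:near}
\cR_1(\hp^{\rm V},\bp)\le\cR_1(\hp^{\rm U},\bp)+CN^{2-cC_*/2}P(M\ge3).
\end{equation}

\step{Compensation}
Fix a triple $\mathcal J$ and write $H=H_{\mathcal J}$ and $n_\nu=|X_\nu|$.
Given the other observations, column $\nu\in\mathcal J$ of the estimator defined by (\ref{eq:CZ}) is a rule $u+g$ with
\[
g_i(X_\nu)=-\frac{X_{i,\nu}+1}{H+2(n_\nu+r)},\qquad g_i(X_\nu-e_i)=-\frac{X_{i,\nu}}H.
\]
For this rule, (\ref{eq:D}) gives $D\ge2m/H-5(n_\nu+m)(n_\nu+r)/H^2$.
Choose $b_*$ so large that $\sum_{\nu\in\mathcal J}(n_\nu+m)(n_\nu+r)\le1.1H$ always holds.
The sum of the three values of $D$ is then at least $1/(2H)$.
When $M\ge3$, some triple has $H\le CN^2$. Averaging over triples and using convexity, we get
\begin{equation}\label{eq:slack}
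\cR_1(\hp^{\rm S},\bp)\le\cR_1(\hp^{\rm U},\bp)-cN^{-5}P(M\ge3).
\end{equation}
By convexity, (\ref{eq:near}) and (\ref{eq:slack}),
\[
\cR_1(\hp^*,\bp)-\cR_1(\hp^{\rm U},\bp)\le\big(CN^{2-cC_*/2}-cN^{-6}\big)P(M\ge3).
\]
This is negative for every $N\ge3$ and every $\bp$ once $C_*$ is large.

Finally, (\ref{eq:hudson}) gives $\cR_1(\hp^{\rm U},\bp)=\sum_\nu\{E\sum_iu_i(X_\nu)-|p_\nu|\}\le CN$.
So $\cR_1(\hp^*,\bp)\le\cR_1(\hp^{\rm V},\bp)+C$, which proves the regret bound.

\step{Admissibility}
Consider the estimators with entries in $[0,1]$ whose risk is everywhere at most that of $\hp^*$.
This set contains the truncation of $\hp^*$ and is convex. By Fatou's lemma it is compact under pointwise convergence on the countable sample space.
On this set the integrated risk under the uniform prior is finite, lower semicontinuous and strictly convex, so it has a unique minimizer.
If another estimator dominated the minimizer, its truncation to $[0,1]$ would be a second minimizer.
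So the minimizer is admissible.
\qed

For the lower bound, we combine the perturbations of Polyanskiy and Wu (2021) with the van Trees inequality.

\begin{lem}\label{lem:vt}
Let $G^0$ be a probability measure on $D_m$ with mixture $f^0$, and take conditional moments under this prior.
Let $g_1,\dots,g_J$ be functions on $D_m$, and put $\bar g_j(x)=E[g_j(p)\mid x]$. Suppose that
\[
\sum_j|g_j|\le\sqrt N/4,\qquad\sum_xf^0(x)\Big\{\sum_ja_j\bar g_j(x)\Big\}^2\le C\sum_ja_j^2\quad\text{for all }a\in\mathbb R^J.
\]
Then ${\rm Reg}^{\rm EB}_\gamma(N)\ge c\sum_j\sum_xf^0(x)\sum_iu_i(x)^{-\gamma}\Cov(p_i,g_j\mid x)^2$.
\end{lem}

\pf{Proof}
As shown in Section \ref{sec:regret}, an estimator with finite worst-case regret applies to $X_\nu$ a member of $\mathcal T_\gamma$, that is, a rule $h^{(\nu)}$ depending on the other $N-1$ observations.
By (\ref{eq:pyth}), its regret at a prior with mixture $f$ is $\sum_\nu E\|h^{(\nu)}-\mu^f\|_f^2$.

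For $t\in[-1,1]^J$, let $G^t$ be the probability measure proportional to $(1+N^{-1/2}\sum_jt_jg_j)G^0$.
Its mixture $f^t$ is proportional to $H_tf^0$, where $H_t=1+t'\beta$ and $\beta=N^{-1/2}(\bar g_j)_j$.
We have $\|\beta\|_1\le1/4$, so $3/4\le H_t\le5/4$ and $f^t\ge3f^0/5$.
The Fisher information of $N-1$ observations in a direction $a$ is at most $(16/9)N\sum_xf^0(a'\beta)^2\le C\|a\|_2^2$.

Give the $t_j$ independent densities $\cos^2(\pi t_j/2)$, each of which has Fisher information $\pi^2$.
The van Trees inequality (Gill and Levit (1995)) then states that every estimator $\hat\psi$ of a smooth real function $\psi(t)$ satisfies
\[
E\{\hat\psi-\psi(t)\}^2\ge\|E\nabla\psi(t)\|_2^2/(C+\pi^2).
\]
Fix $x$ and $i$, and take $\psi(t)=\mu_i^{f^t}(x)=\mu_i^{f^0}(x)+N^{-1/2}t'\kappa/H_t$, where $\kappa=(\Cov(p_i,g_j\mid x))_j$.
Since $E|t'\kappa|\le\|\kappa\|_2$,
\[
\sqrt N\|E\nabla\psi\|_2=\big\|\kappa E[1/H_t]-\beta E[t'\kappa/H_t^2]\big\|_2\ge(4/5-4/9)\|\kappa\|_2.
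\]
Summing over $x$, $i$ and $\nu$ with the weights $f^0u_i^{-\gamma}$ proves the lemma.
\qed

\pf{Proof of the lower bound in Theorem \ref{thm:rate}}
Let $K=\lfloor c_0L\rfloor$, where $c_0>0$ is small and is chosen last.
Let $\mathcal L_l$ be the Legendre polynomial of degree $l$ on $[0,1]$, normalized by $\mathcal L_l(1)=1$.
Since $u_i\le C$, it suffices to consider $\gamma=0$ when $m\ge3$.

\step{The case $m\le2$}
Let $G^0$ be the equal mixture of $\delta_{q^*}$ and the uniform distribution on $(0,\epsilon)^m$, where $\epsilon<1/(m+1)$.
Then $f^0\asymp P_{q^*}$ and $\mu_1^{f^0}\ge c$, uniformly in $\epsilon$.
Put $K'=(m+1)K$.
Write $\mathcal L_l(s)=\sum_kc_{l,k}s^k$, so that $|c_{l,k}|=\binom lk\binom{l+k}k\le8^l$, and let $\pi_k=\sum_{l\le K'}(2l+1)c_{l,k}\mathcal L_l$.
Then $\int_0^1\pi_k(s)s^j\,ds=1\{j=k\}$ for $j,k\le K'$, and $|\pi_k|\le C^K$ on $[0,1]$.

For $y\in\{0,\dots,K\}^m$, let $g_y$ vanish outside the cube $(0,\epsilon)^m$, and on the cube put
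\[
g_y(p)=\frac{2\sqrt{f^0(y)}}{A(y)\,p_0^r\,\epsilon^{|y|}}\prod_i\pi_{y_i}(p_i/\epsilon).
\]
Then $|g_y|\le C^K\epsilon^{-mK}$, with $C$ independent of $\epsilon$.
The function $\psi_y=f^0\bar g_y$ equals $\sqrt{f^0(y)}\,1\{x=y\}$ on the box $\{0,\dots,K'\}^m$.
Outside the box we use $|\psi_y(x)|\le C^K\epsilon^{-mK}A(x)\epsilon^n$, which gives
\[
\sum_y\ \sum_{x\notin\{0,\dots,K'\}^m}\frac{\psi_y(x)^2}{f^0(x)}\le C^K\epsilon^{-2mK}\sum_{n>K'}A_n\{m(m+1)\epsilon^2\}^n\le(C\epsilon^2)^K\le1
\]
for a small fixed $\epsilon$.
So the second condition of Lemma \ref{lem:vt} holds with constant $2$, and the first holds for small $c_0$.
By (\ref{eq:hudson}),
\[
f^0(x)\Cov(p_1,g_y\mid x)=u_1(x)\psi_y(x+e_1)-\mu_1^{f^0}(x)\psi_y(x).
\]
At $x=y$ this shows that $f^0(y)\Cov(p_1,g_y\mid y)^2\ge c$.
Hence the regret is at least $c\sum_yu_1(y)^{-\gamma}$.
This is at least $cK$ for $m=1$ and $cK^2(\log K)^\gamma$ for $m=2$.

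\step{The case $m=3$}
Let $G^0$ be uniform on $D_3$.
Then $s=|p|$ has density $3s^2$, $\theta=p/s$ is uniform on the triangle, and the two are independent.
They remain independent given $X=x$. The posterior of $\theta$ is Dirichlet with parameters $x_i+1$, and that of $s$ depends only on $n$.
Put $\pi_n=P(|X|=n)\asymp(1+n)^{-2}$.
We use products $g=a(s)b(\theta)$, for which $\bar g(x)=\bar a(n)\bar b(x)$, where bars denote posterior means.

We first choose the angular factors.
Let $\mathcal P_l$ be the space of polynomials of degree $l$ in $(\theta_1,\theta_2)$ that are orthogonal to all polynomials of lower degree under the uniform law.
For fixed $n$, the map $b\mapsto\bar b$ sends a polynomial of degree $l$ to a polynomial in $(x_1,x_2)$ whose leading part is that of $b$ divided by $\prod_{j=0}^{l-1}(n+3+j)$.
The self-adjoint map $b\mapsto E[\bar b(X)\mid\theta,n]$ therefore multiplies leading parts by
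\[
\sigma_{n,l}=\prod_{j=0}^{l-1}\frac{n-j}{n+3+j},
\]
and so acts on $\mathcal P_l$ as this scalar. Thus
\begin{equation}\label{eq:orth}
E[\bar b\,\overline{b'}\mid n]=\sigma_{n,l}E[bb']\qquad\text{for }b\in\mathcal P_l\text{ and every polynomial }b'.
\end{equation}
Let $b^+$ be the projection of $\theta_1b$ onto $\mathcal P_{l+1}$.
A comparison of leading parts shows that
\[
\Cov(\theta_1,b\mid x)=\overline{\theta_1b}-\bar\theta_1\bar b=-\frac l{n+3}\,\overline{b^+}+\overline{b''}
\]
for a polynomial $b''$ of degree at most $l$. By (\ref{eq:orth}),
\begin{equation}\label{eq:ang}
E[\Cov(\theta_1,b\mid X)^2\mid n]\ge\frac{l^2}{(n+3)^2}\,\sigma_{n,l+1}E[(b^+)^2].
\end{equation}
We use the standard orthonormal basis of $\mathcal P_l$ (Dunkl and Xu (2014)),
\[
b_{l,k}\propto\mathcal J_{l-k}^{(2k+1)}(\theta_1)\,(1-\theta_1)^k\,\mathcal L_k\Big(\frac{\theta_2}{1-\theta_1}\Big),\qquad0\le k\le l,
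\]
where the $\mathcal J_j^{(\alpha)}$ are the orthonormal Jacobi polynomials for the weight $(1-t)^\alpha$ on $[0,1]$.
Their three-term recurrence gives
\[
\{E[(b_{l,k}^+)^2]\}^{1/2}=\frac{(l-k+1)(l+k+2)}{(2l+3)\sqrt{(2l+3)^2-1}}\ge\frac18\qquad\text{for }k\le l/2.
\]
Also $|b_{l,k}|\le Cl^C$, as for any polynomial of degree $l\ge1$ with unit $L^2$ norm on the triangle, by Markov's inequality for derivatives.

Now take $b=b_{l,k}$ with $k\le l/2$. We have
\[
\Cov(p_1,g\mid x)-\bar\theta_1\sum_i\Cov(p_i,g\mid x)=E[s\mid n]\,\bar a(n+1)\Cov(\theta_1,b\mid x),
\]
and $E[s\mid n]\ge c$.
For $n>2l$, we also have $\sigma_{n-1,l+1}/\sigma_{n,l}=(n-l)(n-l-1)/\{n(n+2)\}\ge c$.
So (\ref{eq:ang}) yields
\begin{equation}\label{eq:cov}
\sum_iE\Cov(p_i,g\mid X)^2\ge c\sum_{n>2l}\frac{l^2}{n^2}\,\pi_n\sigma_{n,l}\,\bar a(n)^2,
\end{equation}
while $E[\bar g^2]=\|a\|_l^2$, where $\|a\|_l^2=\sum_n\pi_n\sigma_{n,l}\,\bar a(n)^2$.

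We next choose the radial factors.
For $K^2\le l\le e^{K/2}$, put $R=K\lceil l^2/K^2\rceil$. Then $R\asymp l^2/K$ and $4l\le R\le e^K$ for large $K$.
For $\lambda=(\lambda_0,\dots,\lambda_{K-1})\in\mathbb R^K$, define
\[
a(e^{-y})=e^{3y}(1-e^{-y})^{-r}\lambda_j\qquad\text{for }(K+j)/R\le y<(K+j+1)/R,
\]
and let $a=0$ elsewhere.
Then $|a|\le C^K\|\lambda\|_1$ and, for $n\ge1$,
\[
\pi_n\bar a(n)=3A_n\frac{1-z}{n}\,z^K\sum_{j=0}^{K-1}\lambda_jz^j,\qquad z=e^{-n/R}.
\]
The integers $n=R+jR/K$, $0\le j<K$, give nodes $z_j$ with $|z_j-z_{j'}|\ge e^{-2}|j-j'|/K$.
The coefficients of the $j$th Lagrange polynomial have absolute sum at most $(2e^2K)^{K-1}/\{j!(K-1-j)!\}\le C^K$.
So $|\sum_j\lambda_jz^j|\ge C^{-K}\|\lambda\|_1$ at one of the nodes.
There $\sigma_{n,l}\ge e^{-Cl^2/R}\ge C^{-K}$, and we conclude that
\begin{equation}\label{eq:rad}
\|a\|_l^2\ge C^{-K}\|\lambda\|_1^2.
\end{equation}
For $n\le2l$ we have $\sigma_{n,l}\le e^{-(l-1)/4}$, so these $n$ contribute at most $C^Ke^{-K^2/4}\|\lambda\|_1^2$ to $\|a\|_l^2$.
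The terms with $n>C_4R$ contribute at most
\[
C\|\lambda\|_1^2\sum_{n>C_4R}n^{2r-2}e^{-2Kn/R}\le C^Ke^{-C_4K}\|\lambda\|_1^2,
\]
with $C$ independent of $C_4$.
For large $C_4$ and $K$, at least half of $\|a\|_l^2$ therefore comes from $2l<n\le C_4R$.
The right side of (\ref{eq:cov}) is then at least $c(K^2/l^2)\|a\|_l^2$.

For each $l$, take a basis of this $K$-dimensional space that is orthonormal for $\|\cdot\|_l$, and form its products with $b_{l,k}$, $k\le l/2$.
By (\ref{eq:orth}), the posterior means of all these products are orthonormal in $L^2(f^0)$.
There are at most $C^K$ products, and each is bounded by $C^K$ in view of (\ref{eq:rad}).
So Lemma \ref{lem:vt} applies for small $c_0$, and the regret is at least
\[
c\sum_{K^2\le l\le e^{K/2}}Kl\cdot\frac{K^2}{l^2}\ge cK^4.
\]

\step{The case $m\ge4$}
Let $R=\lceil N^{2/(m-1)}\rceil$, and let $G^0$ be the law of $(1-1/R)\theta$ with $\theta$ uniform on the simplex.
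The event that $R\le n\le2R$ and $n/3\le x_1\le2n/3$ has probability at least $c$. Fix $x$ in this event.
The posterior of $\theta$ is Dirichlet with parameters $x_i+1$, and $E[\|\theta-\bar\theta\|_2^2\mid x]\le1/R$.
The beta variable $\theta_1$ has variance of order $1/R$ and fourth central moment at most $C/R^2$.
Hence $E[|\theta_1-\bar\theta_1|\mid x]\ge c_1/\sqrt R$.

Partition the simplex into cells by a cubic grid of mesh $c_1/(4\sqrt R)$ in $(\theta_1,\dots,\theta_{m-1})$, and let $1_j$ be the indicator of the $j$th cell.
Each cell has prior probability at most $C/N$, so $g_j=\sqrt N\,1_j/4$ satisfies the conditions of Lemma \ref{lem:vt} by Jensen's inequality.

The ball of radius $4/(c_1\sqrt R)$ about $\bar\theta$ meets at most $C$ cells.
Its complement contributes at most $c_1/(4\sqrt R)$ to $E[|\theta_1-\bar\theta_1|\mid x]$.
On each cell, $\theta_1-\bar\theta_1$ either has constant sign or is at most $c_1/(4\sqrt R)$ in absolute value.
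So the sum of $|\Cov(\theta_1,1_j\mid x)|$ over the cells that meet the ball is at least $c_1/(2\sqrt R)$.
By the Cauchy--Schwarz inequality, $\sum_j\Cov(p_1,g_j\mid x)^2\ge cN/R$.
Lemma \ref{lem:vt} now gives the bound $cN^{(m-3)/(m-1)}$.
\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Banerjee, T., Liu, Q., Mukherjee, G. and Sun, W. (2019). A general framework for empirical Bayes estimation in discrete linear exponential family. arXiv:1910.08997.
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Z. Wahrsch. Verw. Gebiete} {\bf 65}, 181--237.
\item Brown, L.D., Greenshtein, E. and Ritov, Y. (2013). The Poisson compound decision problem revisited. {\it J. Amer. Statist. Assoc.} {\bf 108}, 741--749.
\item Chen, J. and Wu, Y. (2026). Sharp regret--Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
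\item Chou, J.-P. (1991). Simultaneous estimation in discrete multivariate exponential families. {\it Ann. Statist.} {\bf 19}, 314--328.
\item Clevenson, M.L. and Zidek, J.V. (1975). Simultaneous estimation of the means of independent Poisson laws. {\it J. Amer. Statist. Assoc.} {\bf 70}, 698--705.
\item Dunkl, C.F. and Xu, Y. (2014). {\it Orthogonal Polynomials of Several Variables}, 2nd ed. Cambridge University Press.
\item Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} {\bf 1}, 59--79.
\item Hamura, Y. (2020). Bayesian shrinkage approaches to unbalanced problems of estimation and prediction on the basis of negative multinomial samples. arXiv:2010.03141.
\item Hamura, Y. and Kubokawa, T. (2020). Bayesian shrinkage estimation of negative multinomial parameter vectors. arXiv:2001.09602.
\item Hudson, H.M. (1978). A natural identity for exponential families with applications in multiparameter estimation. {\it Ann. Statist.} {\bf 6}, 473--484.
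\item Hwang, J.T. (1982). Improving upon standard estimators in discrete exponential families with applications to Poisson and negative binomial cases. {\it Ann. Statist.} {\bf 10}, 857--867.
\item Jana, S., Polyanskiy, Y., Teh, A. and Wu, Y. (2023). Empirical Bayes via ERM and Rademacher complexities: the Poisson model. arXiv:2307.02070.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.} {\bf 37}, 1647--1684.
\item Kallman, R.R. and Rota, G.-C. (1970). On the inequality $\|f'\|^2\le4\|f\|\,\|f''\|$. In {\it Inequalities II}, 187--192. Academic Press.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} {\bf 1}, 38--53.
\item Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
\item Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. {\it Proc. Second Berkeley Symp. Math. Statist. Probab.}, 131--148.
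\item Robbins, H. (1956). An empirical Bayes approach to statistics. {\it Proc. Third Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 157--163.
\item Shen, Y. and Wu, Y. (2022). Empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)? arXiv:2211.12692.
\item Tsui, K.-W. (1986). Multiparameter estimation for some multivariate discrete distributions with possibly dependent components. {\it Ann. Inst. Statist. Math.} {\bf 38}, 45--56.
\end{list}
\end{document}
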